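# Universally Least Favorable Experiments for More Than Two Hypotheses

Claude

*Autonomous unpublished manuscript*

**Summary.** For two hypotheses, contamination and total variation neighborhoods contain a pair which is least favorable for all decision problems and all sample sizes. We determine what remains of this for $n\ge3$ hypotheses. The neighborhoods themselves contain such an experiment only if they have a point in common. However, there is a single distribution $H$ such that the experiment $((1-r)P_\theta+rH)$, with $r=C(\varepsilon/\kappa)^{2/n}$, is less informative than every experiment within total variation distance $\varepsilon$ of the model $(P_\theta)$. Here $\kappa$ measures the linear independence of the $P_\theta$, and $C$ is an absolute constant. No regularity is assumed. The order $\varepsilon^{2/n}$ is best possible up to an absolute factor, uniformly in $n$ and $\varepsilon$. For three equally spaced normal means the exact order is $\varepsilon^{2/3}$.

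**Contents**

1. Introduction
2. Minorants and Two Obstructions
3. Noise and Decision-Censoring
4. Two Geometric Lemmas
5. The Existence Theorem
6. Sharpness of the Exponent
7. Procedures for All Sample Sizes

## 1. Introduction

The theorems of Huber [11] and Huber and Strassen [12] reduce robust testing to classical testing. Given two suitable neighborhoods of model distributions, they produce one pair $(Q_1,Q_2)$ with two properties:

a) It is *safe*. Whatever can be achieved under $(Q_1,Q_2)$ can be achieved uniformly over the neighborhoods, for any prior, loss function and sample size.

b) It is *not too pessimistic*, since it belongs to the neighborhoods.

Buja [6, 7] placed these theorems within the comparison of experiments and asked how far they extend to an arbitrary finite parameter set. Under contamination he found experiments which are least favorable for all classification problems whose priors lie in a small neighborhood. He expected that no experiment would do for all loss functions, and he left open how much could be generalized [7, Sects. 4 and 6].

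Later work supports this expectation. With three or more hypotheses the Blackwell order is not a lattice [2]. The survey of Fauß, Zoubir and Poor [10, Sect. VI] shows by examples that the least favorable distributions then change with the criterion. In their sequential theory [9] these distributions depend on the costs and on the past observations. Recent quantitative results, such as the comparison of contamination models in [20], concern two hypotheses.

Buja kept b) and weakened a). We keep a) in full, and ask how much of b) has to be given up.

Let $\Theta$ have $n\ge3$ elements, and let $P=(P_\theta)$ be an experiment on $X$. All sample spaces are standard Borel. We write $Q\preceq P$, and call $Q$ a *garbling* of $P$, if $Q_\theta=P_\theta M$ for all $\theta$ and some Markov kernel $M$. The variation norm of a signed measure is $\|\cdot\|_1$, and $d(P,Q)=\frac12\|P-Q\|_1$ for probability measures. We use three neighborhoods of $P$, in increasing order:

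$$\begin{aligned}
\mathcal N_\varepsilon(P)&=\{((1-\varepsilon)P_\theta+\varepsilon H)\}&&\text{(noise)},\\
\mathcal C_\varepsilon(P)&=\{((1-\varepsilon)P_\theta+\varepsilon H_\theta)\}&&\text{(contamination)},\\
\mathcal V_\varepsilon(P)&=\{P' \mid d(P'_\theta,P_\theta)\le\varepsilon\ \ \forall\,\theta\}&&\text{(total variation)}.
\end{aligned}$$

Here $H$ and $H_\theta$ are arbitrary probability measures on $X$. An experiment is a *minorant* of a class of experiments if it is a garbling of every member. This is the formal version of a); see Sect. 7. Finally, put

$$\kappa(P)=\min\Big\{\big\|\textstyle\sum_\theta c_\theta P_\theta\big\|_1\ \Big|\ \sum_\theta c_\theta=0,\ \sum_\theta|c_\theta|=1\Big\}.$$

This is the least distance $d$ between two mixtures of the $P_\theta$ over disjoint sets of parameters. It is positive iff the $P_\theta$ are linearly independent.

The results are as follows, with absolute constants $C,c>0$.

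1) The neighborhoods $\mathcal C_\varepsilon(P)$ and $\mathcal V_\varepsilon(P)$ contain no minorant of themselves, except one whose distributions all coincide (Corollary 2.2).

2) For every $P$ with $\kappa(P)>0$, a minorant of $\mathcal V_\varepsilon(P)$ can be found in $\mathcal N_r(P)$, and hence in $\mathcal C_r(P)$, as soon as
$$r\ge C\,(\varepsilon/\kappa(P))^{2/n}$$
(Theorem 5.1).

3) For every $n$ there is a $P$, with $\kappa(P)^{2/n}\ge c$, for which every minorant of even the smallest neighborhood $\mathcal N_\varepsilon(P)$ has deficiency at least $c\,\varepsilon^{2/n}$ relative to $P$ (Theorem 6.2).

4) A dependence on $\kappa$ cannot be avoided. The equation $\varepsilon/(1-\varepsilon)=\kappa(P)$ marks the exact point beyond which $\mathcal C_\varepsilon(P)$ has only uninformative minorants (Proposition 2.5).

Statement 1) is easy, and the main work is in 2). Together, 2) and 3) say that universal least favorability is restored by enlarging the radius from $\varepsilon$ to the order $\varepsilon^{2/n}$, and in general by no less. Huber's theorem corresponds to $n=2$, where the exponent is one. We know of no earlier quantitative bound of either kind for $n\ge3$.

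The exponent has a geometric explanation. The standard measure of $P$ lives on a simplex of dimension $n-1$. Suppose it is spread over a curved convex hypersurface. A cap of depth $h$ then has mass about $h^{(n-2)/2}$, so contamination of size $h^{n/2}$ can flatten it. Each contaminated experiment flattens only a few caps, but a minorant has to stay clear of all of them. This forces $h^{n/2}\approx\varepsilon$. Similar counts occur in the theory of cap coverings [1].

For the upper bound we must handle every standard measure and every loss function, not only those associated with caps. Sect. 3 reduces the problem to one inequality, using a variant of Buja's decision-censoring. Sect. 4 shows that only about $h^{-(n-2)/2}$ decision problems can be sensitive to noise at depth $h$ independently of one another. In Sect. 5 we construct $H$ by repeatedly doubling the noise at those points where some decision problem is still sensitive.

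## 2. Minorants and Two Obstructions

Call an experiment *trivial* if all its distributions coincide. Throughout, $0<\varepsilon<1$ and

$$\omega=\frac{\varepsilon}{1-\varepsilon}.$$

We will use without comment that each member of $\mathcal N_r(P)$ can be garbled into a member of $\mathcal N_{r'}(P)$ if $r\le r'\le1$.

Let $\mathcal P_\theta$ be sets of probability measures dominated by a $\sigma$-finite measure $\lambda$, with upper probabilities $v_\theta(A)=\sup_{F\in\mathcal P_\theta}F(A)$. Call $v_\theta$ *strictly subadditive* if $v_\theta(A\cup B)<v_\theta(A)+v_\theta(B)$ for all disjoint $A,B$ of positive $\lambda$-measure.

**Theorem 2.1.** *Suppose that at least two of the $v_\theta$ are strictly subadditive. If $Q\in\prod_\theta\mathcal P_\theta$ is a minorant of $\prod_\theta\mathcal P_\theta$, then $Q$ is trivial.*

*Proof.* Let $v_\theta$ be strictly subadditive, and suppose $Q_i\ne Q_j$ for two parameters $i,j$ other than $\theta$. In terms of $\lambda$-densities, the sets $A=\{q_i>q_j\}$ and $B=\{q_i<q_j\}$ both have positive measure.

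Replace $Q_\theta$ by any $F\in\mathcal P_\theta$. Since $Q$ is a garbling of the resulting experiment, some kernel $M$ fixes $Q_i$ and $Q_j$ and maps $F$ to $Q_\theta$. Then

$$\int M(x,A)\,(q_i-q_j)\,d\lambda=\int(q_i-q_j)^+d\lambda ,$$

so $M(x,A)=1$ almost everywhere on $A$. Hence $Q_\theta(A)\ge F(A)$. As $F$ was arbitrary, $Q_\theta(A)=v_\theta(A)$, and in the same way $Q_\theta(B)=v_\theta(B)$. This contradicts strict subadditivity.

Thus all $Q_i$ with $i\ne\theta$ coincide. Apply this to two values of $\theta$ and use $n\ge3$. □

**Corollary 2.2.** *If $\mathcal C_\varepsilon(P)$ or $\mathcal V_\varepsilon(P)$ contains a minorant $Q$ of itself, then $Q$ is trivial.*

*Proof.* Restrict the neighborhood to measures dominated by $\lambda=\sum_\theta(P_\theta+Q_\theta)$. For $\lambda(A)>0$ the upper probabilities are $(1-\varepsilon)P_\theta(A)+\varepsilon$ and $\min(1,P_\theta(A)+\varepsilon)$, respectively. Both are strictly subadditive. □

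We therefore have to look for minorants outside the given neighborhood. The next lemma shows that under linear independence an arbitrary error can be exchanged for noise. For related criteria comparing a channel with a symmetric channel, see [14].

**Lemma 2.3.** *Let $\kappa(P')\ge\kappa'>0$, and let $M_0$ be a kernel into $X$. Put $\Delta_\theta=P_\theta-P'_\theta M_0$ and $G=\sum_\theta|\Delta_\theta|/\kappa'$. Then*

$$\Big(\frac{P_\theta+G}{1+G(X)}\Big)\preceq P'.$$

*Proof.* Fix $i\in\Theta$. On the space of measures $\sum c_\theta P'_\theta$ with $\sum c_\theta=0$, the linear functional $c_i$ has norm at most $1/(2\kappa')$. By the Hahn-Banach theorem it is represented by a function bounded by $1/(2\kappa')$. This function has the same expectation under all $P'_\theta$ with $\theta\ne i$. Subtracting that value gives a function $\varphi_i$ with

$$|\varphi_i|\le1/\kappa',\qquad P'_i(\varphi_i)=1,\qquad P'_\theta(\varphi_i)=0\quad(\theta\ne i).$$

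The $\Delta_i$ have total mass zero. Hence

$$M(x,\cdot)=\frac{M_0(x,\cdot)+\sum_i\varphi_i(x)\Delta_i+G}{1+G(X)}$$

is a Markov kernel, and it maps $P'$ to the stated experiment. □

**Corollary 2.4.** *Suppose $\kappa(P)>0$ and $\gamma=4n\varepsilon/\kappa(P)\le1$. Then every member of $\mathcal V_\varepsilon(P)$ can be garbled into some member of $\mathcal N_\gamma(P)$. In particular, every minorant of $\mathcal N_\gamma(P)$ is a minorant of $\mathcal V_\varepsilon(P)$.*

*Proof.* For $P'\in\mathcal V_\varepsilon(P)$ we have $\kappa(P')\ge\kappa(P)-2\varepsilon\ge\kappa(P)/2$. Apply Lemma 2.3 with $\kappa'=\kappa(P)/2$ and $M_0$ the identity. Then $G(X)\le\gamma$. □

The second obstruction is a breakdown caused by near linear dependence. The mechanism is the tilting of a degenerate configuration, as in the instability example of Brückerhoff and Juillet [5].

**Proposition 2.5.** *If $\omega>\kappa(P)$, every minorant of $\mathcal C_\varepsilon(P)$ is trivial. If $\omega<\kappa(P)$, there is a nontrivial one.*

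*Proof.* Suppose $\sum c_\theta=0$, $\sum|c_\theta|=1$, and $\sigma=\sum c_\theta P_\theta$ has norm less than $\omega$. Fix a probability measure $F$ and put

$$H_\theta=\frac2\omega\,\sigma^{\mp}+\Big(1-\frac{\|\sigma\|_1}{\omega}\Big)F,$$

with $\sigma^-$ if $c_\theta>0$ and $\sigma^+$ otherwise. The contaminated experiment satisfies $\sum c_\theta P'_\theta=0$. Garbling preserves this relation, so every minorant satisfies $\sum c_\theta Q_\theta=0$. If $\omega>\kappa(P)$, the positive multiples of such $c$ form a nonempty open subset of $\{\sum c_\theta=0\}$. Hence $Q$ is trivial.

If $\omega<\kappa(P)$, every $P'\in\mathcal C_\varepsilon(P)$ has $\kappa(P')\ge\kappa'=(1-\varepsilon)\kappa(P)-\varepsilon>0$. Apply Lemma 2.3 with $M_0(x,\cdot)=F$. The resulting experiment is nontrivial and does not depend on $P'$. □

## 3. Noise and Decision-Censoring

By Corollary 2.4 it is enough to find minorants of $\mathcal N_\varepsilon(P)$. We now derive a sufficient condition for this.

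Let $p=(p_\theta)$ be the density vector of $P$ with respect to a finite measure $\lambda$ equivalent to $\sum P_\theta$. Then $\int p\,d\lambda=\mathbf 1=(1,\dots,1)$. We use the Blackwell-Sherman-Stein theorem [3, 19] in the following form: $Q\preceq P$ iff

$$\int g(q)\le\int g(p)\qquad\text{for all sublinear } g:\mathbb R^\Theta\to\mathbb R .$$

Each integral is taken with respect to the corresponding dominating measure, and its value does not depend on the choice of that measure.

Let $V$ be the smallest linear subspace which contains $p(x)$ for almost all $x$. We may assume $p(x)\in V\setminus\{0\}$ for all $x$. The density vectors of all members of $\mathcal N_r(P)$ lie in $V$, so only the restriction of $g$ to $V$ matters. Recall that a linear form $a$ is a subgradient of a sublinear $g$ at $z$, written $a\in\partial g(z)$, iff $a\le g$ everywhere with equality at $z$.

Subtracting from $g$ a subgradient at $\mathbf 1$ changes both sides of the criterion by the same amount. It therefore suffices to consider

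$$\mathcal G=\{g:V\to[0,\infty)\ \text{sublinear}\mid g(\mathbf 1)=0\}.$$

For $g\in\mathcal G$ the function $s\mapsto g(z+s\mathbf 1)$ is convex and nonincreasing. We put

$$D_g(z,s)=\sup_{u>0}\frac{g(z+s\mathbf 1)-g(z+(s+u)\mathbf 1)}{u},\qquad I(g)=\int g(p)\,d\lambda .$$

Thus $D_g$ is the negative of the right derivative in $s$, the rate at which further noise lowers $g$. It is bounded, nonnegative, nonincreasing in $s$, and lower semicontinuous in $z$. For $s>0$ and $a\in\partial g(z+s\mathbf 1)$, convexity gives

$$D_g(z,s)\ \le\ -\langle a,\mathbf 1\rangle\ \le\ \frac{g(z)-g(z+s\mathbf 1)}{s}.\tag{3.1}$$

For $L\ge0$ define the *censored* function

$$g_L(z)=\inf_{s\ge0}\,[\,g(z+s\mathbf 1)+Ls\,].$$

It is sublinear with $0\le g_L\le g$, so it belongs to $\mathcal G$. In terms of decisions, it results from discarding those whose a priori regret exceeds $L$. This is the decision-censoring of [7, Sect. 5], with a single threshold in place of $n$ thresholds. The definition gives $g_L(-\mathbf 1)\le L$ and

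$$g_L(z+s\mathbf 1)=g(z+s\mathbf 1)-\int_s^\infty(D_g(z,u)-L)^+du,\qquad D_{g_L}=\min(D_g,L).\tag{3.2}$$

Let $\mathcal G_1=\{g\in\mathcal G\mid g(-\mathbf 1)\le1\}$.

**Proposition 3.1.** *Let $t:X\to(0,\infty)$ be integrable, and let $\eta\ge\omega$. Assume that every $g\in\mathcal G_1$ with $D_g(p(x),t(x))>\frac12$ for some $x$ satisfies*

$$I(g)\ge\eta\qquad\text{or}\qquad\int[g(p)-g(p+t\mathbf 1)]\,d\lambda\ge\omega .\tag{3.3}$$

*Let $H$ be the probability measure with density proportional to $t$. Then $((1-r)P_\theta+rH)$ is a minorant of $\mathcal N_\varepsilon(P)$ whenever*

$$\max\Big(\varepsilon+\frac\omega\eta,\ \int t\,d\lambda\Big)\le r\le1 .$$

*Proof.* We may assume $r<1$. Fix $g\in\mathcal G$ and put

$$\beta=\omega/\eta,\qquad L=\sup_xD_g(p(x),t(x)),\qquad J=\int g(p+t\mathbf 1)\,d\lambda .$$

By (3.2), $g_L$ and $g$ agree at every point $p(x)+t(x)\mathbf 1$. In particular $I(g_L)\ge J$. We claim that

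$$I(g_L)-\omega L\ge(1-\beta)J .\tag{3.4}$$

This is clear if $L=0$. If $L>0$, then by (3.2) the hypothesis applies to $g_L/L$. The first alternative in (3.3) gives $\omega L\le\beta I(g_L)$, and the second gives $\omega L\le I(g_L)-J$. Either one implies (3.4).

Now take $P'=((1-\varepsilon)P_\theta+\varepsilon H')$. Let $\tau$ be $\omega$ times the density of the absolutely continuous part of $H'$, so that $\int\tau\,d\lambda\le\omega$. The singular part contributes nothing to $\int g(p')$, since $g(\mathbf 1)=0$. Using $g\ge g_L$ and $D_{g_L}\le L$, we obtain

$$\int g(p')=(1-\varepsilon)\int g(p+\tau\mathbf 1)\,d\lambda\ \ge\ (1-\varepsilon)\big(I(g_L)-\omega L\big)\ \ge\ (1-\varepsilon)(1-\beta)J\ \ge\ (1-r)J .$$

The proposed minorant has density vector $q=(1-r)(p+t'\mathbf 1)$, where $t'\ge t$ because $r\ge\int t\,d\lambda$. Hence $\int g(q)\le(1-r)J\le\int g(p')$. □

## 4. Two Geometric Lemmas

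The first lemma produces the exponent. It bounds the number of sublinear functions which can each be steep at a point of their own while the others are nearly flat there.

The proof adds a point to a subgradient at that point, as in Minty's parametrization of monotone operators [16], and then compares volumes, as in the approximation theorems of Dudley [8] and Bronshtein and Ivanov [4]. In dimension $m$ this alone would give the exponent $m/2$. We gain two dimensions by attaching a whole rectangle to each function. One side comes from homogeneity, and the other from a kink which we introduce on purpose.

**Packing Lemma 4.1.** *Let $V$ be a Euclidean space of dimension $m\ge2$, and let $R\ge10$ and $0<\delta\le1$. Let $g_1,\dots,g_N$ be nonnegative sublinear functions, $z_1,\dots,z_N$ points, and $a_{ij}\in\partial g_i(z_j)$. Assume:*

1) *All $|z_i|$ and all $|a_{ii}|$ lie between $R^{-1}$ and $R$.*

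2) *The $z_i$ lie in one ball of radius $1$, and so do the $a_{ii}$. There is a unit vector $\varphi$ with $\langle\varphi,z_i\rangle\ge|z_i|/R$ for all $i$.*

3) *$\sum_{i\ne j}|a_{ij}|\le R^{-3}$ for each fixed $j$.*

4) *$g_i(z_j)\ge\langle a_{ii},z_j\rangle+\delta/4$ for $i\neq j$.*

*Then $N\le10^mR^{10}\,\delta^{-(m-2)/2}$.*

*Proof.* We may assume $N\ge2$. There are three steps.

*a) Introducing kinks.* Put

$$c_i=\frac{g_i(z_i)}{\langle\varphi,z_i\rangle}\in[0,R^2],\qquad u_i=a_{ii}-c_i\varphi,\qquad f_i=(g_i-c_i\langle\varphi,\cdot\rangle)^+ .$$

The function $f_i$ is sublinear, and $f_i(z_i)=\langle u_i,z_i\rangle=0$. From 4) and $f_i\ge0$ we get

$$f_i(z_j)\ge t\,(\langle u_i,z_j\rangle+\delta/4)\qquad(j\ne i,\ 0\le t\le1).\tag{4.1}$$

For $i\ne j$ let $b_{ij}=a_{ij}-c_i\varphi$ if $f_i(z_j)>0$, and $b_{ij}=0$ otherwise. Then $b_{ij}\in\partial f_i(z_j)$. In the first case $c_i\langle\varphi,z_j\rangle<\langle a_{ij},z_j\rangle$, so $c_i\le R|a_{ij}|$. Thus $|b_{ij}|\le(1+R)|a_{ij}|$ in both cases. By 3), the vectors

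$$w_j=\sum_{i\ne j}b_{ij}$$

satisfy $|w_j|\le1$.

The vectors $u_i$ are not too short. Indeed, for any $j\neq i$,

$$c_i\langle\varphi,z_j\rangle=\langle a_{ii}-u_i,z_j\rangle\le g_i(z_j)+|u_i||z_j|\le(R^{-3}+|u_i|)\,|z_j| .$$

Hence $R^{-1}\le|a_{ii}|\le|u_i|+c_i\le(1+R)|u_i|+R^{-2}$, which gives $|u_i|\ge R^{-3}$.

*b) Separated rectangles.* Since $u_i\perp z_i$, the set

$$T_i=\{sz_i+tu_i+w_i\mid 1\le s\le2,\ \tfrac12\le t\le1\}$$

is a rectangle. Both its sides have length at least $R^{-4}$. For $i\ne j$, the difference between a point of $T_i$ and a point of $T_j$ is $\xi+\zeta$, where

$$\xi=sz_i-s'z_j,\qquad \zeta=(tu_i-b_{ij})+(b_{ji}-t'u_j)+\sum_{k\ne i,j}(b_{ki}-b_{kj}).$$

For $k\ne i,j$ we have

$$\langle b_{ki}-b_{kj},\xi\rangle=s\,[f_k(z_i)-\langle b_{kj},z_i\rangle]+s'\,[f_k(z_j)-\langle b_{ki},z_j\rangle]\ge0 .$$

From $\langle b_{ij},z_i\rangle\le f_i(z_i)=0$ and (4.1) we obtain

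$$\langle tu_i-b_{ij},\xi\rangle=-s\langle b_{ij},z_i\rangle+s'\,[f_i(z_j)-t\langle u_i,z_j\rangle]\ge\delta/8 .$$

By symmetry, $\langle b_{ji}-t'u_j,\xi\rangle\ge\delta/8$. Therefore $|\xi+\zeta|^2\ge4\langle\xi,\zeta\rangle\ge\delta$. So the rectangles have mutual distances at least $\sqrt\delta$.

*c) Volumes.* In $T_i$ take the square of side $R^{-4}$ at the corner

$$z_i+u_i+w_i=z_i+a_{ii}-c_i\varphi+w_i .$$

Thicken it in the $m-2$ orthogonal directions by an open ball of radius $\sqrt\delta/2$. This gives $N$ disjoint sets, each of volume $R^{-8}v_{m-2}(\sqrt\delta/2)^{m-2}$. Here $v_k$ is the volume of the $k$-dimensional unit ball, and $v_0=1$.

Let $z_0$ and $a_0$ be the centers of the balls in 2). All our sets lie within distance $4$ of the segment $\{z_0+a_0-c\varphi\mid0\le c\le R^2\}$. They are therefore covered by at most $R^2$ balls of radius $5$. Since $v_m/v_{m-2}=2\pi/m\le4$, we conclude that

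$$N\le4\cdot5^m\,2^{m-2}R^{10}\delta^{-(m-2)/2}=10^mR^{10}\delta^{-(m-2)/2}.\qquad□$$

The second lemma chooses coordinates in which the constants do not depend on $P$. We can afford factors exponential in $n$, since they will be raised to the power $2/n$. For comparable dimension-free constants in the approximation of convex bodies, see [17].

We need Milman's theorem ([15]; see [18, Chap. 7]). It states that there is an absolute constant $C_0\ge1$ with the following property. For every symmetric convex body $B$ in dimension $m$ there is a centered ellipsoid $E$ such that $B$ is covered by at most $C_0^m$ translates of $E$, and the polar $B^\circ$ is covered by at most $C_0^m$ translates of $E^\circ$.

From now on let

$$C_1=12C_0,\qquad R=C_1^{\,n}.$$

With $V$ as in Sect. 3, of dimension $m\le n$, put

$$A=\Big\{a\in V^*\ \Big|\ -\langle a,\mathbf 1\rangle\le1,\ \int\langle a,p\rangle^+d\lambda\le5^{-n}\Big\}.$$

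**Lemma 4.2.** *There are a norm $\|\cdot\|$ on $V$ and a Euclidean norm $|\cdot|$, by which we identify $V^*$ with $V$, such that:*

1) $\int\|p\|\,d\lambda\le4$.

2) $(8/R)\|z\|\le|z|\le(R/8)\|z\|$ *for all $z$.*

3) *Each of the sets $A$ and $\{\|z\|\le2\}$ is covered by at most $R$ Euclidean balls of radius $1$. Moreover $|a|\le R$ on $A$.*

*Proof.* By the choice of $V$, the map $a\mapsto\int|\langle a,p\rangle|\,d\lambda$ is a norm on $V^*$. It equals $2\int\langle a,p\rangle^+d\lambda-\langle a,\mathbf 1\rangle$, which is at most $3$ on $A$. Hence $A$ is a convex body, and it contains $0$ in its interior.

A classical averaging argument gives a large symmetric subset. The function $a\mapsto\operatorname{vol}(A\cap(2a-A))$ vanishes outside $A$ and has integral $2^{-m}\operatorname{vol}(A)^2$. So for some $a_0\in A$ the symmetric body

$$B=(A-a_0)\cap(a_0-A)$$

has volume at least $2^{-m}\operatorname{vol}(A)$. Define $\|z\|=\max_{b\in B}\langle b,z\rangle$.

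*ad 1):* Cover $B$ by at most $5^m$ sets $b_j+\frac12B$ with $b_j\in B$. Then

$$\tfrac12\|z\|\le\max_j\langle b_j,z\rangle\le-\langle a_0,z\rangle+\sum_j\langle a_0+b_j,z\rangle^+ .$$

Put $z=p(x)$ and integrate. Since $a_0$ and all $a_0+b_j$ belong to $A$, the integral of the right side is at most $1+5^m5^{-n}\le2$.

*ad 2):* Take the Euclidean structure given by Milman's ellipsoid for $B$. A convex set which contains $0$ and is covered by $K$ unit balls lies in the ball of radius $2K$ about $0$. Applying this to $B$ and $B^\circ$ shows that the two norms agree within the factor $2C_0^m\le R/8$.

*ad 3):* Take a maximal family of points $y_i\in A$ for which the sets $y_i+\frac12B$ have disjoint interiors. These sets lie in a translate of $\frac32A$, so there are at most $6^m$ of them. By maximality the sets $y_i+B$ cover $A$. Hence $A$ is covered by at most $(6C_0)^m\le R/2$ unit balls, and $|a|\le R$ on $A$. Finally, $2B^\circ$ is covered by at most $(5C_0)^m\le R$ unit balls. □

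## 5. The Existence Theorem

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds for all $n\ge3$, all experiments $P$ with $n$ parameter values, and all $0<\varepsilon<1$.*

a) *If $C\varepsilon^{2/n}\le r\le1$, then $\mathcal N_r(P)$ contains a minorant of $\mathcal N_\varepsilon(P)$.*

b) *If $\kappa(P)>0$ and $C(\varepsilon/\kappa(P))^{2/n}\le r\le1$, then $\mathcal N_r(P)$ contains a minorant of $\mathcal V_\varepsilon(P)$, and hence of $\mathcal C_\varepsilon(P)$.*

*Proof.* We prove a) with the constant $C'=32C_1^{44}$. Then b) follows with $C=6C'$ from Corollary 2.4, because $(4n)^{2/n}\le6$.

If $\dim V=1$, then $P$ is trivial and there is nothing to prove. So let $m=\dim V\ge2$, and take the norms of Lemma 4.2. Replace $\lambda$ by $\|p\|\lambda$ and $p$ by $p/\|p\|$. This changes neither $A$ nor $I(g)$, and now

$$\|p(x)\|=1\quad\forall\,x,\qquad\lambda(X)\le4,\qquad\|\mathbf 1\|\le4 .$$

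Let $h$ be the least integer power of $2$ with

$$h^{n/2}\ge R^{22}\omega,\qquad\text{and put}\qquad\eta=R^{-20}h^{n/2-1}.\tag{5.1}$$

The hypothesis implies $\varepsilon\le\frac12$, so $\omega\le2\varepsilon$ and

$$h\le4C_1^{44}\varepsilon^{2/n}\le r/8\le1/8 .$$

It follows that $\eta\le5^{-n}$, $\varepsilon\le h$ and $\omega/\eta\le h$.

Given a measurable set $S\subset X$ and $\delta>0$, call $g\in\mathcal G_1$ *small for $(S,\delta)$* if

$$I(g)<\eta\qquad\text{and}\qquad\int_S[g(p)-g(p+\delta\mathbf 1)]\,d\lambda<\omega .$$

The *sensitive part* of $S$ at level $\delta$ is

$$S^\delta=\{x\in S\mid D_g(p(x),\delta)>\tfrac12\ \text{ for some $g$ which is small for }(S,\delta)\}.$$

Each set $\{z\mid D_g(z,\delta)>\frac12\}$ is open. Hence $S^\delta$ is measurable, and countably many functions $g$ suffice in its definition. We need the following estimates, whose proof we postpone.

**Lemma 5.2.** *For every measurable $S\subset X$:*

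1) *$S^\delta$ is empty if $\delta\ge2R^2$.*

2) *$\lambda(S^\delta)\le R^{19}\,\omega\,\delta^{-n/2}$ if $h\le\delta\le\frac18$.*

We start with noise level $h$ everywhere and keep doubling it on the sensitive part:

$$\delta_k=2^kh,\qquad S_0=X,\qquad S_{k+1}=(S_k)^{\delta_k},\qquad t=\delta_k\ \text{ on }\ S_k\setminus S_{k+1}.$$

By part 1) of the lemma the process terminates, so $t$ is defined everywhere.

This function satisfies the hypothesis of Proposition 3.1. Suppose $g\in\mathcal G_1$ and $D_g(p(x),t(x))>\frac12$ at a point $x\in S_k\setminus S_{k+1}$. Then $g$ is not small for $(S_k,\delta_k)$. Since $t\ge\delta_k$ on $S_k$, and the integrand in (3.3) is nonnegative, (3.3) follows.

It remains to bound the integral of $t=h+\sum_k\delta_k1_{S_{k+1}}$. Let $k_0$ be the index with $\delta_{k_0}=\frac18$. For $k\le k_0$ we use part 2) of the lemma. The resulting series is geometric with ratio at most $2^{-1/2}$, because $n\ge3$. For $k>k_0$ we use $S_{k+1}\subset S_{k_0+1}$ and part 1). This gives

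$$\int t\,d\lambda\ \le\ 4h+4R^{19}\omega\,h^{1-n/2}+4R^2\cdot R^{19}\omega\,8^{n/2}\ \le\ 4h+R^{22}\omega\,h^{1-n/2}\ \le\ 5h ,$$

where we used $8^{n/2}\le8h^{1-n/2}$. Also $\varepsilon+\omega/\eta\le2h$. Since $r\ge8h$, Proposition 3.1 gives the required minorant. □

*Proof of Lemma 5.2.* Let $g$ be small for $(S,\delta)$, and let $a$ be any subgradient of $g$. Since $a\le g$ and $g\ge0$, we have

$$-\langle a,\mathbf 1\rangle\le1\qquad\text{and}\qquad\int\langle a,p\rangle^+d\lambda\le I(g)<\eta\le5^{-n}.\tag{5.2}$$

Thus $a\in A$ and $|a|\le R$.

*ad 1):* If such a $g$ has $D_g(p(x),\delta)>\frac12$, then (3.1) gives $\delta/2<g(p(x))\le R\,|p(x)|\le R^2$.

*ad 2):* Suppose that $\mu=\lambda(S^\delta)>R^{19}\omega\delta^{-n/2}$. We will select a configuration which violates the Packing Lemma.

Assign to each $x\in S^\delta$, measurably and from a countable list, a small function $g_x$ with $D_{g_x}(p(x),\delta)>\frac12$. Choose an integer $N$ with

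$$2R^{14}\delta^{1-n/2}<N\le3R^{14}\delta^{1-n/2}.$$

Draw $x_1,\dots,x_N$ independently from the normalized restriction of $\lambda$ to $S^\delta$. Put

$$g_i=g_{x_i},\qquad z_j=p(x_j)+\delta\mathbf 1,\qquad\Delta_{ij}=\frac{g_i(p(x_j))-g_i(z_j)}{\delta}\ge0 .$$

For $i\ne j$, independence and the smallness of $g_i$ give $E\Delta_{ij}\le\omega/(\delta\mu)$. Call the index $j$ *good* if $\sum_{i\ne j}\Delta_{ij}\le\frac12R^{-4}$. By Markov's inequality, $j$ fails to be good with probability at most

$$\frac{2R^4N\omega}{\delta\mu}\le\frac6R<\frac12 .$$

So there is an outcome with more than $R^{14}\delta^{1-n/2}$ good indices. Fix it, keep only the good indices, and choose $a_{ij}\in\partial g_i(z_j)$. We check the assumptions of Lemma 4.1, leaving 2) to the last.

*Assumption 1).* Since $\delta\le\frac18$, we have $\frac12\le\|z_i\|\le\frac32$, and hence $R^{-1}\le|z_i|\le R$. We know that $|a_{ii}|\le R$. By (3.1), $-\langle a_{ii},\mathbf 1\rangle>\frac12$. Together with $|\mathbf 1|\le R/2$, this gives $|a_{ii}|\ge R^{-1}$.

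*Assumption 3).* By (3.1) and (5.2), $a_{ij}$ belongs to $(\Delta_{ij}+5^n\eta)A$. Thus $|a_{ij}|\le R\Delta_{ij}+R^2\eta$. By (5.1) and $\delta\ge h$,

$$\sum_{i\ne j}|a_{ij}|\le\tfrac12R^{-3}+NR^2\eta\le\tfrac12R^{-3}+3R^{-4}\le R^{-3}.$$

*Assumption 4).* For $i\ne j$ we have $\Delta_{ij}\le\frac14$. Therefore

$$g_i(z_j)\ge g_i(p(x_j))-\frac\delta4\ge\langle a_{ii},z_j-\delta\mathbf 1\rangle-\frac\delta4\ge\langle a_{ii},z_j\rangle+\frac\delta4 .$$

*Assumption 2).* Classify each index $i$ by three data:

- a ball containing $z_i$, from the covering of $\{\|z\|\le2\}$;
- a ball containing $a_{ii}$, from the covering of $A$;
- a vector $\varphi$ with $\langle\varphi,z_i\rangle\ge|z_i|/\sqrt m$, from a fixed orthonormal basis or its negative.

There are at most $2mR^2\le R^3$ classes, and within each class all four assumptions hold. One class has more than

$$R^{11}\delta^{1-n/2}\ge10^mR^{10}\delta^{1-m/2}$$

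members. This contradicts Lemma 4.1. □

*Remarks.* a) In part a) of the theorem, $n$ was used only as an upper bound for $\dim V$. It may be replaced by the dimension of the linear span of the $P_\theta$, or by $3$ if that dimension is smaller.

b) Little is lost by seeking minorants in the form of noise. Suppose any class has a minorant in $\mathcal V_s(P)$, and $r=4ns/\kappa(P)\le1$. By Corollary 2.4 it then has one in $\mathcal N_r(P)$.

c) We have made no attempt to obtain a usable value of $C$. Special models also allow a better order. If $X$ is finite, uniform noise at any rate $r\ge|X|\omega$ gives a minorant of $\mathcal N_\varepsilon(P)$.

## 6. Sharpness of the Exponent

The lower bound applies to all minorants, whatever their form or sample space. We state it in terms of Le Cam's deficiency [13], normalized as

$$\operatorname{def}(Q,P)=\inf_M\max_\theta d(Q_\theta M,P_\theta).$$

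Every $Q\in\mathcal V_r(P)$ has $\operatorname{def}(Q,P)\le r$. So a lower bound for the deficiency is also a lower bound for the enlarged radius.

In this section let $m=n-1$, $\Theta=\{0,1,\dots,m\}$ and $E=\{y\in\mathbb R^m\mid\sum y_j=0\}$. We consider positive densities such that $p_0$ is proportional to the geometric mean of the others. This means that

$$p_j(x)=\alpha^{-1}e^{Y_j(x)}\,p_0(x)\qquad(j=1,\dots,m),\qquad Y(x)\in E.\tag{6.1}$$

**Proposition 6.1.** *Assume (6.1) with $\alpha>1$. Suppose that, under $P_0$, the vector $Y$ has a Lebesgue density on $E$ bounded by $K^{m-1}$, and that $P_0(\max_j|Y_j|\le b)\ge\frac12$. Put $c_1=\min\{1,(\alpha-1)/2,(31K)^{-2}\}$. Then every minorant $Q$ of $\mathcal N_\varepsilon(P)$ satisfies*

$$\operatorname{def}(Q,P)\ge\frac{c_1}{4\alpha e^b+8}\;\varepsilon^{2/n}.$$

*Proof.* Put $h=c_1\varepsilon^{2/n}$.

*a) The size of a cap.* Let $W=\{w\in E\mid\frac1m\sum e^{w_j}<1+h\}$. For real $u$ we have

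$$e^u-1-u\ge\tfrac13\min(u^2,|u|)\ge\tfrac13(\sqrt h\,|u|-h).$$

Hence $\sum|w_j|\le4m\sqrt h$ on $W$. Projection onto the first $m-1$ coordinates gives

$$\operatorname{vol}(W)\le\sqrt m\,\frac{(8m\sqrt h)^{m-1}}{(m-1)!}\le(31\sqrt h)^{m-1},$$

where we used $m\le2^{m-1}$ and $m^{m-1}/(m-1)!\le e^{m-1}$.

*b) Noise can remove any one cap.* For $y\in E$ consider the linear form

$$a_y(z)=\frac\alpha m\sum_{j=1}^me^{-y_j}z_j-(1+h)z_0 .$$

The inequality of arithmetic and geometric means gives $a_y(\mathbf 1)\ge\alpha-1-h\ge(\alpha-1)/2$, and also

$$a_y(p)=p_0\Big(\frac1m\sum_je^{Y_j-y_j}-1-h\Big)\ge-h\,p_0\,1_W(Y-y).$$

Therefore $\tau=a_y(p)^-/a_y(\mathbf 1)$ satisfies

$$\int\tau\,d\lambda\le\frac{2h}{\alpha-1}\,(31K\sqrt h)^{n-2}\le\varepsilon .$$

Choose $H$ with a $\lambda$-density at least $\tau/\varepsilon$. For $P'=((1-\varepsilon)P_\theta+\varepsilon H)$, the signed measure $a_y(P'_0,\dots,P'_m)$ is nonnegative. Garbling preserves this property.

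*c) A minorant avoids all caps.* Let $Q'$ be a garbling of $Q$ on $X$, and put $s=\max_\theta d(Q'_\theta,P_\theta)$. Let $q$ be the density vector of the absolutely continuous part of $Q'$. Then $\int|q_\theta-p_\theta|\,d\lambda\le2s$ for each $\theta$.

By b), for each $y$ we have $a_y(q)\ge0$ almost everywhere. By continuity in $y$, one null set serves for all $y$. We may thus take $y=Y(x)$, for which $a_y(p(x))=-hp_0(x)$. Where $\max_j|Y_j|\le b$, this yields

$$hp_0\le a_Y(q-p)\le\frac{\alpha e^b}{m}\sum_{j=1}^m|q_j-p_j|+2|q_0-p_0| .$$

Integration gives $h/2\le2s(\alpha e^b+2)$. □

**Theorem 6.2.** *There is an absolute constant $c>0$ with the following property. For each $n\ge3$ there is an experiment $P$ with $n$ parameter values and $\kappa(P)\ge cn^{-3}$ such that, for all $0<\varepsilon<1$, every minorant $Q$ of $\mathcal N_\varepsilon(P)$ satisfies*

$$\operatorname{def}(Q,P)\ge c\,\varepsilon^{2/n}.$$

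*Proof.* Let $X=[0,1]^m$ with Lebesgue measure, and write $\bar x=\frac1m\sum x_j$. Put

$$p_j(x)=\frac{e^{x_j}}{Z_1},\qquad p_0(x)=\frac{e^{\bar x}}{Z_m},\qquad Z_k=\Big(\int_0^1e^{u/k}du\Big)^k .$$

Then (6.1) holds with $Y_j=x_j-\bar x$ and $\alpha=Z_1/Z_m$. The power means $Z_k$ decrease to $\sqrt e$, so

$$1.02\le Z_1/Z_2\le\alpha\le Z_1/\sqrt e\le1.05 .$$

The map $Y$ is the orthogonal projection onto $E$. Its fibers in the cube have length at most $\sqrt m$, and $p_0\le\sqrt e$. Hence Proposition 6.1 applies with $K=4$ and $b=1$, and it gives the bound on the deficiency.

It remains to estimate $\kappa(P)$. Let $f=\sum c_\theta p_\theta$, and let $E_J$ denote integration over all variables with index outside $J$. Write $p_0(x)=\prod_j\pi(x_j)$, where $\pi$ is a probability density on $[0,1]$. Its slope is at least $1/(2m)$, so $\|\pi-1\|_1\ge1/(8m)$. In the same way $\|p_j-1\|_1\ge1/8$ for $j\ge1$. Now

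$$\begin{aligned}
(E_{\{1,2\}}-E_{\{1\}}-E_{\{2\}}+E_\emptyset)f&=c_0\,(\pi(x_1)-1)(\pi(x_2)-1),\\
(E_{\{j\}}-E_\emptyset)f&=c_j(p_j-1)+c_0(\pi(x_j)-1).
\end{aligned}$$

The first identity gives $|c_0|\le256m^2\|f\|_1$, and the second gives $|c_j|\le16(\|f\|_1+|c_0|)$. Summation over $j$ proves the claim. □

For this experiment $\kappa(P)^{-2/n}$ is bounded by an absolute constant. Theorems 5.1 and 6.2 therefore match up to an absolute factor, for all $n$ and $\varepsilon$ at once. This holds whichever of the three neighborhoods is used at radius $\varepsilon$, and whichever is used at radius $r$.

The exponent also occurs in the most familiar models.

**Corollary 6.3.** *Let $P$ consist of the normal distributions on $\mathbb R^{n-2}$ with unit covariance whose means are the vertices and the center of a regular simplex. The infimum of those $r$ for which $\mathcal C_r(P)$ contains a minorant of $\mathcal C_\varepsilon(P)$ is of exact order $\varepsilon^{2/n}$ as $\varepsilon\to0$. In particular, it is of order $\varepsilon^{2/3}$ for three equally spaced normal means on the line.*

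*Proof.* Put the center at $0$, and let $\mu_1,\dots,\mu_m$ be the vertices. Then (6.1) holds with $Y_j=\langle\mu_j,x\rangle$ and $\alpha=\exp(|\mu_1|^2/2)$. The vector $Y$ is nondegenerate normal on $E$, so Proposition 6.1 gives the lower bound. Distinct normal translates are linearly independent, so Theorem 5.1 b) gives the upper bound. □

## 7. Procedures for All Sample Sizes

The kernel which maps $P'$ to a minorant depends on $P'$, which the statistician does not know. We finish by showing that a minorant nevertheless provides procedures which work throughout the neighborhood. This is property a) of the introduction.

Call a law of $(X_1,\dots,X_N)$ *admissible for $\theta$* if the conditional law of each $X_k$, given its predecessors, is almost surely within distance $\varepsilon$ of $P_\theta$. The deviations may thus depend on $\theta$, on $k$, and on the past. The *upper risk* of a procedure at $\theta$ is the supremum of its risk over these laws.

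**Theorem 7.1.** *Let $Q$ be a minorant of $\mathcal V_\varepsilon(P)$. Fix a sample size $N$, a bounded loss function, a randomized procedure $\sigma$ for $(Q_\theta^N)$, and $\gamma>0$. Then there is a procedure whose upper risk at every $\theta$ exceeds the risk of $\sigma$ under $Q_\theta^N$ by at most $\gamma$.*

*Proof.* *a) One step.* Let $w$ be a bounded measurable $\mathbb R^\Theta$-valued function on the sample space of $Q$, and let $K$ be the closed convex hull of its range. We claim that some measurable $w':X\to K$ satisfies

$$F(w'_\theta)\le Q_\theta(w_\theta)\qquad\text{whenever } d(F,P_\theta)\le\varepsilon .\tag{7.1}$$

Put $\lambda=\sum P_\theta$. The $K$-valued elements of $L^\infty(\lambda)^\Theta$ form a weak\*-compact convex set. On it consider the continuous affine functions

$$w'\mapsto\sum_\theta\pi_\theta\,[P'_\theta(w'_\theta)-Q_\theta(w_\theta)],$$

where $\pi$ is a prior and $P'\in\mathcal V_\varepsilon(P)$ is dominated by $\lambda$. They form a convex family, because total variation balls are convex. Each of them vanishes at $w'=Mw$, where $M$ garbles $P'$ into $Q$. By the minimax theorem, one $w'$ makes all of them nonpositive. This proves (7.1) for $F\ll\lambda$.

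Modify $w'$ on a null set so that all its values lie in its essential range. The singular part of a general $F$ can then be replaced by an equal absolutely continuous mass, placed where $w'_\theta$ is arbitrarily close to its supremum. This does not increase the distance from $P_\theta$. Hence (7.1) holds for all $F$.

*b) Induction.* Let $\mathcal R_N$ be the set of vectors $\rho\in\mathbb R^\Theta$ such that, for every $\gamma>0$, some procedure with $N$ observations has upper risks at most $\rho_\theta+\gamma$. This set is closed, and it is convex by randomization. We show that it contains all risk vectors of $(Q^N_\theta)$. For $N=0$ this is clear.

For $N\ge1$, let $w(y)$ be the risk vector of $\sigma(y,\cdot)$ under $(Q_\theta^{N-1})$. By the induction hypothesis, $K\subset\mathcal R_{N-1}$. Take $w'$ from a), and approximate it uniformly within $\gamma/2$ by a measurable $K$-valued function $w''$ with finitely many values. After observing $X_1=x$, apply to the remaining observations a procedure with upper risks at most $w''_\theta(x)+\gamma/2$. By (7.1), the resulting upper risk at $\theta$ is at most $Q_\theta(w_\theta)+\gamma$. □

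Conversely, if the conclusion holds for $N=1$ and all bounded loss functions, then $Q$ is a minorant by the Blackwell-Sherman-Stein theorem. The lower bounds of Sect. 6 therefore apply to every experiment which is safe in this sense.

To summarize, fix a prior and a bounded loss function. Let $R_N(\varepsilon)$ be the minimal upper Bayes risk for $N$ observations under $\varepsilon$-contamination, or under total variation deviations of size $\varepsilon$. Let $R(Q^N)$ be the ordinary minimal Bayes risk for $N$ independent observations from the experiment $Q$ of Theorem 5.1 b). If $r=C(\varepsilon/\kappa(P))^{2/n}\le1$, then

$$R_N(\varepsilon)\ \le\ R(Q^N)\ \le\ R_N(r).$$

The left inequality is Theorem 7.1, and the right one holds because $Q\in\mathcal N_r(P)$. The same $Q$ serves for every prior, every loss function and every $N$. For two hypotheses, Huber and Strassen obtain these inequalities with $r=\varepsilon$.
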